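# Finite Termination of the Nonstationary Generalized AOR Method for the Linear Complementarity Problem with a P-Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** We let the diagonal relaxation matrix of the Generalized Accelerated Overrelaxation method change from sweep to sweep, and allow it to have zero entries. We prove that a matrix with positive diagonal is a P-matrix if and only if one finite list of nonnegative relaxation matrices solves its Linear Complementarity Problem exactly, for every right side and every nonnegative starting vector. The parameters can be kept below an explicit number smaller than 2. For two-cyclic matrices any bound above Young's parameter suffices, and this is sharp for the Generalized SOR method. For strictly diagonally dominant matrices of order $n$ with fixed dominance ratio and a common denominator of $O(n)$ bits, a list of $2^{O(n)}$ bits exists. Some such matrices have no rational list of subexponential size.

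**Keywords** linear complementarity problem · P-matrices · $H_+$-matrices · projected methods · generalized accelerated overrelaxation · finite termination

**AMS Classification** Primary 65F10, Secondary 90C33

## 1 Introduction

The Linear Complementarity Problem (LCP) arises in quadratic programming, contact mechanics and free-boundary problems [1]. Methods for it are customarily divided into direct ones, which pivot and terminate, and iterative ones, which reach the solution in the limit.

Projected SOR was analyzed by Cryer [2]. Mangasarian [3] and Ahn [4] developed general projected schemes, which already admit varying diagonal parameter matrices. Li and Dai [5] studied the *Generalized AOR* (GAOR) method, with a real parameter $\alpha$ and a diagonal relaxation matrix $\Omega$. For $H_+$-matrices, Hadjidimos and Tzoumas [6] bounded its error by means of a nonnegative *majorizer*. They showed that the "best" parameters for this bound are those of Gauss–Seidel, and took care to distinguish "best" from "optimal"; see also [7]. Varying parameters have been used to accelerate modulus algorithms [8] and, adaptively, projected SOR [9, 10]. For the method of [10], R-linear convergence is proved. A recent survey is [11].

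We ask what the optimal parameters achieve when $K$ sweeps are chosen together, knowing the matrix $A$ but not the right side. In particular, can the error be made zero? For linear systems there is a familiar precedent: Richardson's method terminates when its steps are the reciprocals of the eigenvalues. For the LCP the active set is unknown, and the iterates can cross between active sets arbitrarily close to the solution. The solution map of a P-matrix LCP is piecewise linear, so some network of affine maps and positive parts represents it [12]. GAOR, however, stores only the current iterate and leaves one scalar free per component update. We know of no earlier treatment of the question.

Throughout, arithmetic is exact. Unlike [6], we allow zero entries on the diagonal of $\Omega$, so that a sweep may skip components. We prove the following.

1. For every $\alpha$, a matrix with positive diagonal has a finite list of relaxation matrices that solves all its LCPs, from all nonnegative starting vectors, if and only if it is a P-matrix (Theorem 4.3).
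2. Let $\theta<1$ be the largest real eigenvalue among the principal submatrices of the Jacobi matrix of a P-matrix. The parameters can be confined to $[0,w]$ for any $w>2/(1+\sqrt{2(1-\theta^2)/3})$. For two-cyclic matrices the factor $2/3$ can be dropped, and the resulting bound is sharp for $\alpha=1$ (Theorem 4.3).
3. For P-matrices and strictly positive parameters, a fixed number of sweeps reduces the error by an arbitrarily small factor (Corollary 4.1).
4. For strictly diagonally dominant (SDD) rational matrices we construct a list of explicitly bounded, singly exponential length. We also prove an exponential worst-case lower bound on the bit size of rational lists (Theorem 4.4).

Some ingredients have classical relatives. Recursion on the last variable underlies Murty's least-index method [13]. Contraction by small steps on an outer variable recalls Fisher and Fuller [14]. The counting in Theorem 3.1 is in the spirit of Tardos's variable fixing [15].

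Section 2 presents the method. Section 3 reduces finite termination to finitely many homogeneous problems. Section 4 determines the parameters, their range and their number. Section 5 gives examples, and Section 6 contains closing remarks.

## 2 Presentation of the Nonstationary GAOR Method

Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP asks for $z$ such that
$$z\ge0,\qquad r=Az+q\ge0,\qquad z^Tr=0. \tag{1}$$
We assume that $A$ has positive diagonal, and divide each equation by its diagonal entry. Thus $A=I-B$ and $B=L+U$, with $L$ strictly lower and $U$ strictly upper triangular. We write $N=\{1,\dots,n\}$, $\|\cdot\|=\|\cdot\|_\infty$ and $\eta=\|B\|$. The principal submatrix on $S\subseteq N$ is $A_S$, and $\mathbb R^S$ is the space of vectors supported in $S$.

The nonstationary form of [6, (9)] is
$$z^{(k+1)}=\Big(z^{(k)}-\Omega_k\big(Az^{(k)}+q-\alpha L(z^{(k+1)}-z^{(k)})\big)\Big)_+ , \tag{2}$$
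where the $\Omega_k$ are nonnegative diagonal matrices.

**Definition 2.1** A list $\Omega_0,\dots,\Omega_{K-1}$ is an *exact schedule* if $z^{(K)}$ solves (1) for every $q\in\mathbb R^n$ and every $z^{(0)}\ge0$.

A P-matrix is a matrix whose principal minors are all positive. We use three standard facts [1].

- **(P1)** $A$ is a P-matrix if and only if (1) has exactly one solution for every $q$.
- **(P2)** Principal submatrices of a P-matrix, and their Schur complements, are P-matrices.
- **(P3)** $A$ is a P-matrix if and only if there is $c>0$ with $\max_i x_i(Ax)_i\ge c\|x\|^2$ for all $x$.

Let $\theta$ be the largest real number that is an eigenvalue of some $B_S$. Then $0\le\theta\le\rho(|B|)\le\eta$. For $t>\theta$ every $\det(tI-B_S)$ is positive, so $tI-B$ is a P-matrix. If $A$ is a P-matrix, then $\det((t-1)I+A_S)>0$ for $t\ge1$, and hence $\theta<1$. In that case we put
$$\omega_b(\theta)=\frac{2}{1+\sqrt{1-\theta^2}},\qquad \omega_c(\theta)=\frac{2}{1+\sqrt{\tfrac23(1-\theta^2)}}. \tag{3}$$
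We have $1\le\omega_b<\omega_c<2$, and $\omega_b$ is Young's expression for the optimal SOR parameter [16]. We call $A$ *two-cyclic* if $N$ splits into two classes such that $B_{ij}=0$ whenever $i$ and $j$ lie in the same class.

The majorizer of [6] is
$$G(\Omega)=(I-|\alpha|\Omega|L|)^{-1}\big(|I-\Omega|+|1-\alpha|\Omega|L|+\Omega|U|\big).$$
Its Gauss–Seidel instance is $G_{GS}=(I-|L|)^{-1}|U|$. The next statement shows that majorizers see no benefit in varying the parameters.

**Proposition 2.1** If $\eta<1$, then $\|G(\Omega_{K-1})\cdots G(\Omega_0)\|\ge\|G_{GS}^K\|$ for every $\alpha$ and all $\Omega_k\ge0$.

*Proof* Let $v\ge0$ satisfy $|B|v\le v$, and put $v'=G_{GS}v$, so that $v'=|L|v'+|U|v$. Induction on the components gives $v'\le v$, whence $|B|v'\le v'$. Put $y=G(\Omega)v$. Since $|\alpha|+|1-\alpha|\ge1$, a second induction gives
$$y_i=|1-\omega_i|v_i+\omega_i\big(|\alpha||L|y+|1-\alpha||L|v+|U|v\big)_i\ge(|1-\omega_i|+\omega_i)v_i'\ge v_i'.$$
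Apply this $K$ times, starting from the vector of ones, and use the nonnegativity of the matrices. □

## 3 Main Theory of Exact Schedules

In this section and in Sections 4.1 and 4.2, $A$ is a P-matrix.

A *problem* is a triple $\pi=(S,a,b)$, where $S\subseteq N$ and
$$a_i\in[0,\infty],\qquad b_i\in[0,\infty),\qquad \min\{a_i,b_i\}=0\qquad(i\in S).$$
Its state space is $X_\pi=\{x\in\mathbb R^S: x_i\ge-a_i\ \forall i\in S\}$. An index $i$ is *free* if $a_i=\infty$.

A *letter* is a pair $(i,\omega)$ with $i\in N$ and $\omega\ge0$. If $i\notin S$, it acts on $X_\pi$ as the identity. Otherwise it changes only $x_i$, by
$$x_i\ \leftarrow\ \max\{-a_i,\ x_i-\omega((Ax)_i+b_i)\}. \tag{4}$$
The map $u\mapsto\max\{-a_i,u-\omega b_i\}$ is nonexpansive and fixes $0$. Therefore
$$|x_i^{\rm new}|\le|x_i-\omega(Ax)_i|\le(|1-\omega|+\omega\eta)\|x\|. \tag{5}$$

A *word* $W$ is a finite sequence of letters, applied from left to right, and $W[x]$ denotes the result. We use the following terms.

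- $W$ is a *$w$-word* if its parameters lie in $[0,w]$.
- $W$ *clears* $\pi$ if $W[x]=0$ for all $x\in X_\pi$. Since every letter fixes $0$, any word containing such a $W$ as a block also clears $\pi$.
- $W$ is *exact on $T$* if its indices lie in $T$ and it clears every problem with $S\subseteq T$.
- $\Sigma_T$ is the Gauss–Seidel sweep, made of the letters $(i,1)$, $i\in T$.
- A problem is *homogeneous* if $b=0$ and every $a_i$ is $0$ or $\infty$. There are $3^n$ such problems, and in each of them words act as positively homogeneous maps.

**Lemma 3.1** Identify the letter $(i,\omega)$ with the matrix $\Omega=\omega e_ie_i^T$. For every $\alpha$, a word is an exact schedule if and only if it is exact on $N$.

*Proof* For such an $\Omega$ and $z^{(k)}\ge0$, step (2) changes only component $i$, and the term in $\alpha$ does not contribute. If $(z^*,r^*)$ solves (1), the error $z^{(k)}-z^*$ obeys (4) for the problem $(N,z^*,r^*)$. This proves sufficiency.

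Conversely, every $(N,a,b)$ with finite $a$ arises in this way, from $q=b-Aa$. Given an arbitrary problem and a starting point, replace each infinite $a_i$ by $M$, and put $a_i=0$, $b_i=M$ for $i\notin S$. For large $M$ the finitely many iterates are unchanged. □

The next lemma describes what happens while one component is held fixed.

**Lemma 3.2** Let $\pi=(S,a,b)$, $k\in S$, $S'=S\setminus\{k\}$, and let $t\ge-a_k$ be real. There is a unique $y=y(t)\in X_\pi$ with
$$y_k=t,\qquad\min\{a_i+y_i,\ b_i+(Ay)_i\}=0\quad(i\in S'). \tag{6}$$
Moreover:

(i) $y_i(Ay)_i\le0$ for all $i\ne k$.

(ii) If $\pi$ is homogeneous, then $y(\lambda t)=\lambda y(t)$ for $\lambda\ge0$.

(iii) If $x\in X_\pi$ and $x_k=t$, then letters with index other than $k$ act on $x-y$ as they do in the problem $\pi(t)=(S',a+y,b+Ay)$.

*Proof* For free $i$, condition (6) reads $(Ay)_i=0$. Eliminating the free unknowns leaves an LCP for the remaining quantities $a_i+y_i$. It has a unique solution by (P1) and (P2). Uniqueness gives (ii).

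Assertion (i) is clear if $i$ is free or $i\notin S$. Otherwise complementarity gives
$$y_i(Ay)_i=-(a_i+y_i)b_i-a_i(b_i+(Ay)_i)\le0 .$$
For (iii), subtract $y_i$ from both sides of (4). □

We now compare a general problem with a homogeneous one. Put $\nu=1-\eta$ if $\eta<1$, and $\nu=1$ otherwise. Define
$$\Lambda(\omega)=\max\{1,|1-\omega|+\omega(\eta+\nu)\},\qquad\Gamma(W)=\frac{1+\eta}{\nu}\prod_{(i,\omega)\text{ in }W}\Lambda(\omega). \tag{7}$$
For $\pi=(S,a,b)$ put $h_i=a_i+b_i$. For $C\subseteq S$ let $Z=\{i\in S\setminus C:b_i>0\}$. We denote by $\pi_C$ the homogeneous problem on $S\setminus Z$ whose free indices are those outside $C$.

**Lemma 3.3** Let $S\subseteq T$, $x\in X_\pi$, $\Gamma\ge\Gamma(\Sigma_TW)$ and $0\le\tau<\infty$. Suppose that
$$h_i\le\tau\quad(i\in C),\qquad h_i\ge\Gamma\|x\|\quad(i\in S\setminus C).$$
If $W$ clears $\pi_C$, then $\|(\Sigma_TW)[x]\|\le\Gamma\tau$ in $\pi$.

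*Proof* Run $\Sigma_TW$ from $x$ in $\pi$. By (5) and (7), whenever a letter $(i,\omega)$ is applied to an iterate $x'$, both $|x'_i-\omega(Ax')_i|$ and $|(Ax')_i|$ are at most $\Gamma\|x\|$. This has two consequences.

- At a free index of $\pi_C$ we have $b_i=0$ and $a_i\ge\Gamma\|x\|$. There (4) is the linear update.
- At $i\in Z$ we have $a_i=0$ and $b_i\ge\Gamma\|x\|$. The letter $(i,1)$ of $\Sigma_T$ makes this component zero, and it stays zero.

Let $x'=\Sigma_T[x]$. Replacing its negative components in $C$ by zero gives $x''\in X_{\pi_C}$ with $\|x'-x''\|\le\tau$. Run $W$ from $x'$ in $\pi$ and from $x''$ in $\pi_C$. Let $\delta$ be the larger of $\tau/\nu$ and the distance between the two current iterates. Initially $\delta=\tau/\nu$.

After a letter $(i,\omega)$, the two $i$th components differ by at most
$$\max\{\tau,\ (|1-\omega|+\omega\eta)\delta+\omega\tau\}\le\Lambda(\omega)\delta .$$
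Thus each letter multiplies $\delta$ by at most $\Lambda(\omega)$. The second run ends at $0$, which proves the bound. □

The numbers $h_i$ depend on $q$ and can have any sizes, but there are at most $n$ of them. This makes the number of steps independent of $q$.

**Theorem 3.1** Let $W$ and $V$ have their indices in $T$, and let $\Gamma\ge\Gamma(\Sigma_TW)$. Suppose that

(i) $W$ clears every homogeneous problem with $S\subseteq T$;

(ii) $\|V[x]\|\le\Gamma^{-2}\|x\|$ in every problem with $S\subseteq T$.

Then $(\Sigma_TWV)^{|T|+1}$ is exact on $T$.

*Proof* Fix a problem with $S\subseteq T$. For a state $x$ put $C(x)=\{i\in S:h_i<\Gamma\|x\|\}$. Let $\tau$ be the largest $h_i$ with $i\in C(x)$, or $0$ if this set is empty. By Lemma 3.3 and (ii), the point $x^+=(\Sigma_TWV)[x]$ satisfies $\Gamma\|x^+\|\le\tau$.

If $\tau=0$, then $x^+=0$. Otherwise
$$C(x^+)\subseteq\{i\in S:h_i<\tau\}\subsetneq C(x).$$
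The second alternative can occur at most $|T|$ times in succession. □

## 4 Determination of the Parameters

### 4.1 Reduction to Linear Systems

Fix $w>1$. In the *linear problem* $(S,\infty,0)$, the letter $(i,\omega)$ with $i\in S$ acts as the matrix $I-\omega e_ie_i^TA_S$. We call $S$ a *$w$-trap* if, for some closed orthant $O$ of $\mathbb R^S$, the set
$$\mathcal K=\{x\in\mathbb R^S:\ W[x]\in O\text{ for every $w$-word $W$, acting in }(S,\infty,0)\} \tag{8}$$
contains a nonzero vector. This set is a closed convex cone. It lies in $O$ and is invariant under $w$-words.

**Lemma 4.1** Let $S$ be a $w$-trap that is minimal under inclusion, and let $\mathcal K\neq\{0\}$ be as in (8). Then $|S|\ge2$, every nonzero vector of $\mathcal K$ has support $S$, and $\mathcal K$ has nonempty interior in $\mathbb R^S$.

*Proof* If $S=\{i\}$, the letter $(i,w)$ multiplies $x$ by $1-w<0$. Hence $|S|\ge2$. If a nonzero $x\in\mathcal K$ had smaller support $S'$, the words with indices in $S'$ would show that $S'$ is a trap.

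Let $J$ be the set of $i\in S$ such that $(Ax)_i\ne0$ for some $x\in\mathcal K$. Since $x-(i,1)[x]=(Ax)_ie_i$, the span of $\mathcal K$ contains $\mathbb R^J$. The span also lies in
$$\{x\in\mathbb R^S:(Ax)_i=0\ \forall i\in S\setminus J\},$$
which has dimension $|J|$ because $A_S$ is nonsingular. So the span equals $\mathbb R^J$, and the statement on supports forces $J=S$. □

The following theorem shows that the projection does not enlarge the range of parameters needed for termination.

**Theorem 4.1** For a P-matrix $A$ and $w>1$, the following are equivalent.

(a) Some $w$-word is exact on $N$.

(b) Each linear problem $(S,\infty,0)$ is cleared by some $w$-word.

(c) There is no $w$-trap.

*Proof* Clearly (a) implies (b).

Suppose that (c) fails, and take a minimal trap. By Lemma 4.1, nonzero vectors of $\mathcal K$ have at least two nonzero components. A letter changes only one component, so $\mathcal K\setminus\{0\}$ is invariant and (b) fails.

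Assume (c). We first show that, in a homogeneous problem $\sigma$, each individual $x\in X_\sigma$ is sent to $0$ by some $w$-word with indices in the support of $x$.

Let $x\ne0$ have support $S_0$, and let $O$ be the closed orthant of $\mathbb R^{S_0}$ containing $x$. Then $O\subseteq X_\sigma$. By (c), some $w$-word with indices in $S_0$ takes $x$ out of $O$ in the linear problem. Stop at the first letter that leaves the interior of $O$, and decrease its parameter, if necessary, so that the updated component is exactly zero. All iterates now lie in $O$, so this word acts in the same way in $\sigma$. The support has decreased, and repetition leads to $0$.

We now construct a $w$-word exact on $T$ by induction on $|T|$. The empty word serves for $T=\emptyset$. Let $k\in T$, and let $E$ be a $w$-word exact on $T\setminus\{k\}$. Consider a problem with $S\subseteq T$. If $k\notin S$, then $E$ clears it. If $k\in S$, Lemma 3.2(iii) gives
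$$E[x]=y(x_k). \tag{9}$$
It remains to find the words $W$ and $V$ of Theorem 3.1.

*The word $W$.* Let $\sigma$ be homogeneous, with $k\in S\subseteq T$. By (9) and Lemma 3.2(ii), $E$ maps $X_\sigma$ into at most two rays. They are generated by $y(1)$ and, if $k$ is free, by $y(-1)$.

List the finitely many pairs consisting of such a problem and such a generator. Starting with $E$, treat the pairs in turn. For each one, append a $w$-word that sends the current image of the generator to $0$ in its problem. Since $0$ is fixed and words are positively homogeneous, the resulting word $W$ clears every homogeneous problem with $S\subseteq T$.

*The word $V$.* Let $\pi$ be any problem with $k\in S\subseteq T$, and let $y=y(x_k)$. By (P3) and Lemma 3.2(i),
$$c\|y\|^2\le y_k(Ay)_k\le\|A\|\,|y_k|\,\|y\| .$$
Note that $c\le1\le\|A\|$, and put $\kappa=\|A\|/c$. Then $\|y\|\le\kappa|y_k|$, and $(Ay)_k=sy_k$ for some $s\in[c,\kappa\|A\|]$.

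Let $\omega_0=1/(\kappa\|A\|)\le1$. By (5), the letter $(k,\omega_0)$ multiplies $|y_k|$ by at most $1-\kappa^{-2}$. Hence $V=(E\,(k,\omega_0))^mE$ satisfies
$$\|V[x]\|\le\kappa(1-\kappa^{-2})^m\|x\|$$
in every problem with $S\subseteq T$. For large $m$, Theorem 3.1 applies. □

### 4.2 The Amount of Overrelaxation

**Theorem 4.2** A P-matrix has no $w$-trap if $w>\omega_c(\theta)$. A two-cyclic P-matrix has none if $w>\omega_b(\theta)$.

*Proof* A trap remains a trap when $w$ decreases, so we may assume $w\le2$. Put $\gamma=(2-w)/w$. Suppose that $S$ is a minimal trap, with cone $\mathcal K$. A diagonal similarity with entries $\pm1$ preserves all the hypotheses, so we may take $O$ to be the nonnegative orthant.

*The general case.* The condition $w>\omega_c(\theta)$ says that $\varphi=\sqrt{1-3\gamma^2/2}$ is real and exceeds $\theta$. We claim that
$$\frac{u+(w-1)v}{w}\ \ge\ \varphi\,\frac{v-u}{\ln v-\ln u}\qquad(0<u<v). \tag{10}$$
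With $v/u=e^{2s}$, this is the inequality $s\coth s-\gamma s\ge\varphi$. Comparison of power series gives $(\sinh s)/s\le e^{s^2/6}$, so
$$s^2\coth^2s=s^2+\frac{s^2}{\sinh^2s}\ge s^2+e^{-s^2/3}\ge1+\tfrac23s^2 .$$
Since $\varphi^2+\tfrac32\gamma^2=1$, the Cauchy–Schwarz inequality gives $\varphi+\gamma s\le(1+\tfrac23s^2)^{1/2}$. This proves (10).

Let $\mathcal D=\mathcal K\cap(0,1]^S$, and define the vector
$$p=\int_{\mathcal D}x\,\frac{dx}{\prod_{j\in S}x_j}.$$
By Lemma 4.1 and compactness, there is $\epsilon>0$ with $x_j\ge\epsilon\|x\|$ on $\mathcal K$ for all $j\in S$. The integrand is therefore $O(\|x\|^{1-|S|})$, and the integral converges absolutely. Since $\mathcal K$ has interior points, $p_j>0$ for all $j\in S$.

Fix $i\in S$. Consider a line parallel to $e_i$ that meets $\mathcal D$ in a segment $u\le x_i\le v$ with $u<v$. By Lemma 4.1, $u>0$. Also, $u$ is the smallest value of $x_i$ on the intersection of this line with $\mathcal K$. As $B$ has zero diagonal, $\beta=(Bx)_i$ is constant on the line.

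Apply the letter $(i,w)$ to the upper end of the segment. The image lies on the same line and in $\mathcal K$, so $(1-w)v+w\beta\ge u$. By (10),
$$\int_u^v(Bx)_i\,\frac{dx_i}{x_i}=\beta\ln\frac vu\ \ge\ \varphi(v-u)=\varphi\int_u^vx_i\,\frac{dx_i}{x_i}.$$
Integration over the other variables gives $(B_Sp)_i\ge\varphi p_i$. This holds for every $i\in S$, so $(\varphi I-B_S)p\le0$ with $p>0$. But $\varphi I-B_S$ is a P-matrix, because $\varphi>\theta$. This contradicts (P3).

*The two-cyclic case.* Let $S_1,S_2$ be the two classes within $S$. Relax all indices of $S_1$, and then all those of $S_2$, with parameter $w$. This linear map preserves $\mathcal K$, and it is invertible because $w\ne1$. Brouwer's theorem, applied on $\{x\in\mathcal K:\sum_jx_j=1\}$, gives an eigenvector $(x_1,x_2)$ with eigenvalue $\lambda>0$. In block form,
$$(\lambda+w-1)x_1=wB_{12}x_2,\qquad(\lambda+w-1)x_2=w\lambda B_{21}x_1 .$$
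As in Young's theory [16], $(x_1,\lambda^{-1/2}x_2)$ is then an eigenvector of $B_S$. Its eigenvalue is
$$\frac{\lambda+w-1}{w\sqrt\lambda}\ge\frac{2\sqrt{w-1}}{w}=\sqrt{1-\gamma^2}>\theta ,$$
contrary to the definition of $\theta$. □

### 4.3 Optimal Parameters of the Nonstationary Method

Collecting these results, we obtain the main theorem.

**Theorem 4.3** Let $A$ have positive diagonal, and let $\alpha\in\mathbb R$.

(i) An exact schedule of nonnegative diagonal matrices exists if and only if $A$ is a P-matrix.

(ii) If $A$ is a P-matrix and $w>\omega_c(\theta)$, there is an exact schedule with entries in $[0,w]$. If $A$ is also two-cyclic, $w>\omega_b(\theta)$ suffices. The schedule can be chosen independently of $\alpha$.

(iii) For $\alpha=1$ and $0<\theta<1$, the two-cyclic P-matrix $\begin{pmatrix}1&-\theta\\-\theta&1\end{pmatrix}$ has no exact schedule with entries in $[0,\omega_b(\theta)]$.

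*Proof* Lemma 3.1 and Theorems 4.1 and 4.2 give (ii), and hence sufficiency in (i).

For necessity, suppose that an exact schedule exists. The map $(q,z^{(0)})\mapsto z^{(K)}$ is continuous. Consider the $2^n$ matrices whose $i$th column is either $e_i$ or $-Ae_i$. If $q$ is outside the ranges of the singular ones, then (1) has finitely many solutions. For such $q$, the vector $z^{(K)}$ is independent of $z^{(0)}$, since the orthant is connected. These $q$ are dense, so the same holds for every $q$. Every solution of (1) is fixed by (2). Hence the solution is always unique, and (P1) applies.

For (iii), put $w=\omega_b(\theta)$ and $\xi=\sqrt{w-1}\in(0,1)$, so that $w\theta=2\xi$. In the linear problem on $\{1,2\}$, consider the convex set of positive vectors with $\xi\le x_1/x_2\le1/\xi$. The letter $(1,w)$ replaces the ratio $t=x_1/x_2$ by
$$2\xi-\xi^2t\in[\xi,\,2\xi-\xi^3]\subseteq[\xi,\,1/\xi].$$
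By symmetry and convexity, all $w$-words preserve this set. Thus $\{1,2\}$ is a $w$-trap. For $\alpha=1$, every sweep (2) is the word $(1,\omega_1)(2,\omega_2)$. The assertion now follows from Lemma 3.1 and Theorem 4.1. □

**Remark 4.1** For $\alpha=1$, the infimum of the bounds $w$ that serve all P-matrices with a given $\theta\in(0,1)$ lies between $\omega_b(\theta)$ and $\omega_c(\theta)$. Its distance from 2 is therefore of exact order $\sqrt{1-\theta}$. Over the two-cyclic P-matrices the infimum equals $\omega_b(\theta)$.

We next return to the strictly positive matrices of [6]. Continuity alone does not give a bound uniform in $q$, because $r^*$ may be arbitrarily large compared with the error.

**Corollary 4.1** Let $A$ be a P-matrix, let $\alpha\in\mathbb R$, and let $w$ be as in Theorem 4.3(ii). There are $K$ and $C_1$ with the following property. For each $\varepsilon\in(0,1]$ there are diagonal matrices $\Omega_0,\dots,\Omega_K$, with diagonal entries in $(0,w]$, such that
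$$\|z^{(K+1)}-z^*\|\le C_1\varepsilon\,\|z^{(0)}-z^*\|\qquad\text{for all $q$ and all }z^{(0)}\ge0 .$$

*Proof* Take an exact $w$-word, delete its letters with parameter zero, and let $K$ be its length. Put $\Omega_0=I$. Obtain $\Omega_1,\dots,\Omega_K$ from its letters by replacing the zero diagonal entries with $\varepsilon$. The run with $\varepsilon=0$ ends at $z^*$.

Consecutive errors $x,x^+$ satisfy
$$x_i^+=\max\{-z_i^*,\ x_i-\omega_i(g_i+r_i^*)\},\qquad g=Ax-\alpha L(x^+-x).$$
As in (5), $|x_i^+|\le|x_i-\omega_ig_i|$. Hence $|x_i|+|g_i|\le M\|x^{(0)}\|$ throughout the run, with $M$ independent of $q$, $z^{(0)}$ and $\varepsilon\in[0,1]$.

If $r_i^*>M\|x^{(0)}\|$, then $z_i^*=0$, and $x_i$ is zero from the first sweep on, for every $\varepsilon$. For the other indices, changing $\omega_i$ from $0$ to $\varepsilon$ changes an update by at most $2M\varepsilon\|x^{(0)}\|$. Each of the $n(K+1)$ updates is Lipschitz in the previously computed values, uniformly in $q$ and $\varepsilon$. Accumulating these changes proves the bound. □

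### 4.4 The Size of an Exact Schedule

Iteration (2) commutes with positive diagonal similarities, and such a similarity makes any $H_+$-matrix SDD [6, Section 4.1]. For SDD matrices we can give the parameters explicitly. Their range is in general different from that of Theorem 4.3.

**Theorem 4.4** There are absolute constants $C_0,c_0>0$ such that the following hold.

(i) Let $\eta<1$, and let $QA$ be integral for a positive integer $Q$. There is an exact word of length at most
$$\frac{C_0^{\,n}}{1-\eta}\,\ln\frac{2Q}{1-\eta}.$$
Its parameters have the form $\det A_J/\det A_{J\cup\{k\}}$, where $\det A_\emptyset=1$, and lie in $[1/(1+\eta^2),\,1/(1-\eta^2)]$.

(ii) For each $n\ge3$ there is a two-cyclic M-matrix with $\eta=1/2$ and $Q=2^n$ that has the following property. If $\alpha$ and an exact schedule are rational, their denominators together have at least $c_02^n$ binary digits.

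*Proof* (i) Put $\Gamma=(2/(1-\eta))^{21^n}$ and $g=(2Q)^{-n}$. Let $p$ be the least positive integer with $\eta^p\Gamma^2\le g$.

Here $\Lambda(1)=1$, and $\Lambda(\omega)\le2/(1-\eta)$ on the stated interval. Thus $\Gamma(W)\le\Gamma$ for every word with parameters in that interval, provided at most $21^n/3$ of them differ from 1. We verify this count below. By (5), $\Sigma_T$ multiplies the norm by at most $\eta$ in every problem with $S\subseteq T$.

We define a word $W_\sigma$ with indices in $S$ that clears the homogeneous problem $\sigma=(S,a,0)$, by induction on $|S|$. For $S=\emptyset$ it is empty. Otherwise choose $k\in S$ and use the notation of Lemma 3.2.

For $i\in S'$, either $y_i=0$ or $y_i=(By)_i$. Hence $\|y(t)\|=|t|$, and $|y_i(t)|\le\eta|t|$ for $i\in S'$. For $t\ne0$, the set $J=\{i\in S':y_i(t)\ne0\}$ depends only on the sign of $t$. Solving the equations $(Ay)_i=0$, $i\in J$, gives
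$$(Ay(t))_k=s_\pm t,\qquad s_\pm=\frac{\det A_{J\cup\{k\}}}{\det A_J}\in[1-\eta^2,\,1+\eta^2], \tag{11}$$
where $\pm$ is the sign of $t$.

By Cramer's rule, the components of $y(t)/|t|$ and $Ay(t)/|t|$ are integer multiples of $1/(Q\det(QA_J))$. Also $\det(QA_J)\le(2Q)^{n-1}$. Therefore, at the nonfree indices of $\pi(t)$,
$$h_i=0\qquad\text{or}\qquad g|t|\le h_i\le|t| . \tag{12}$$

Let $\sigma'=(S',a,0)$. For $t\neq0$ let $\sigma_\pm=\pi(t)_C$ with $C=\{i:h_i=0\}$; this depends only on the sign of $t$. If $k$ is not free, negative $t$ does not occur, and we put $\sigma_-=\sigma_+$ and $s_-=s_+$. With $\Sigma=\Sigma_{S'}$, define
$$Y=(\Sigma W_{\sigma'})\ \Sigma^p\ (\Sigma W_{\sigma_+}W_{\sigma_-}).$$

We claim that $Y[x]=y(t)$, where $t=x_k$. Follow $x-y(t)$ in $\pi(t)$. Lemma 3.3, with $C$ the set of nonfree indices and $\tau=|t|$, shows that its norm is at most $\Gamma|t|$ after the first block. This settles the case $t=0$. After $\Sigma^p$ the norm is at most $g|t|/\Gamma$. By (12) and Lemma 3.3 with $\tau=0$, the last block makes it zero.

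Let $\omega'\le\omega''$ be the two numbers $1/s_\pm$, and put
$$W_\sigma=Y\,(k,\omega')\,Y\,(k,\omega'')\,W_{\sigma'} .$$
By (11), the letter $(k,\omega')$ either makes $x_k$ zero or preserves its sign. In the latter case $(k,\omega'')$ makes it zero. Then $W_{\sigma'}$ clears the other components.

The word $W_\sigma$ consists of seven words of the previous level, $2(p+2)$ sweeps and two further letters. So it has at most $(7^{|S|}-1)/3$ parameters different from 1, and its length is at most $7^{|S|}n(p+3)/3$.

Let $W$ be the concatenation of all $3^n$ words $W_\sigma$. It satisfies the required count, and so does every block used above. By Theorem 3.1, $(\Sigma_NW\Sigma_N^p)^{n+1}$ is exact. Its length is $O(n^221^np)$, and $p\le1+\ln(\Gamma^2/g)/(1-\eta)$. This proves (i).

(ii) For $i<n$ let $B_{in}=1/2$ and $B_{ni}=2^{i-1-n}$, and let all other entries of $B$ vanish. For $J\subseteq\{1,\dots,n-1\}$ put $j=\sum_{i\in J}2^{i-1}$. Take $q_n=-1$, $q_i=0$ for $i\in J$, and $q_i=1$ otherwise. The solution of (1) is
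$$z_n=\frac{2^{n+1}}{2^{n+1}-j}<\frac43,\qquad z_i=\frac{z_n}{2}\quad(i\in J),\qquad z_i=0\quad\text{otherwise}.$$

Let $d$ be the product of the denominators of $\alpha$ and of the entries of the schedule. Starting from $z^{(0)}=0$, all components of all iterates lie in the ring $\mathbb Z[1/(2d)]$. So every odd prime that divides one of the numbers $2^{n+1}-j$ divides $d$.

These numbers are $2^{n-1}$ consecutive integers. Hence $d$ is divisible by every odd prime up to $2^{n-1}$. By Chebyshev's estimate, the sum of the logarithms of the primes up to $X\ge2$ is at least a positive constant times $X$. Therefore $\log_2d\ge c_02^n$. □

Each parameter in (i) has $O(n\ln 2Q)$ bits. Thus, for $\alpha=1$ and the matrices with $\eta\le1/2$ and $Q\le2^n$, the shortest rational exact schedule has $2^{\Theta(n)}$ bits in the worst case.

## 5 Examples

**Example 5.1** Let $A=\begin{pmatrix}1&-\beta\\-\beta'&1\end{pmatrix}$, with $\beta,\beta'\ge0$ and $s=1-\beta\beta'>0$. For $\alpha=1$, the five matrices
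$$I,\quad\operatorname{diag}(1,1/s),\quad I,\quad\operatorname{diag}(1,1/s),\quad I$$
form an exact schedule.

To see this, note that a sweep with $\operatorname{diag}(1,\omega)$ replaces $t=z_2$ by $(t-\omega f(t))_+$, where
$$f(t)=\min\{t-t_1,\ s(t-t_2)\},\qquad t_1=-q_2,\qquad t_2=-(\beta'q_1+q_2)/s .$$
The solution has $z_2^*=\max\{0,t_1,t_2\}$.

If $t\le z_2^*$, a sweep with $\omega=1$ moves $t$ into $[t_1,z_2^*]$, and a following sweep with $\omega=1/s$ gives $z_2^*$. If $t>z_2^*$, the same two sweeps give a value in $[0,z_2^*]$. So four sweeps always find $z_2^*$, and the fifth finds $z_1^*$.

**Example 5.2** The five-point matrices of [6, Examples 5.1.1 and 5.1.2] are two-cyclic, with $\theta\le\eta\le1/2$. For every grid size they have exact schedules with entries at most $1.072$, because $\omega_b(1/2)=8-4\sqrt3<1.072$. The nonzero entries then lie inside the interval $(0,4/3)$, on which [6] proves convergence for $0\le\alpha\le1$. By Proposition 2.1, the product of the majorizers rates these schedules no better than Gauss–Seidel, although their error is zero.

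**Example 5.3** The matrix of [6, Example 5.2],
$$A=\begin{pmatrix}1&0.1&0.3\\0.2&1&0.4\\0.5&0.3&1\end{pmatrix},$$
is neither symmetric nor two-cyclic. The principal submatrices of $B$ of order two have eigenvalues at most $\sqrt{0.15}$. The characteristic polynomial of $B$ is $\lambda^3-0.29\lambda+0.038$. Hence $\theta<0.455$ and $\omega_c(\theta)<1.16$, so there is an exact schedule with entries at most $1.16$. For comparison, with $\Omega=\omega I$ and $0\le\alpha\le1$, the majorizer is convergent up to $\omega\approx1.254$ [6, Table 3].

## 6 Conclusions

With varying nonnegative relaxation matrices, GAOR can be made a direct method precisely for the P-matrices. One schedule serves all right sides and all nonnegative starting vectors. It needs no nondegeneracy assumption, and all its parameters can be smaller than 2. For $\alpha=1$ and the class of two-cyclic P-matrices, Young's parameter is the exact threshold for this to be possible.

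These schedules are not proposed as practical solvers. Theorem 4.4 shows that rational ones must be exponentially large even for some well-conditioned M-matrices. That lower bound concerns bits, and does not exclude short schedules with real or very long parameters.

Two further questions remain open. One is the exact threshold, between $\omega_b$ and $\omega_c$, for general P-matrices. The other is whether strictly positive parameters can always give error zero, as in Example 5.1, rather than the arbitrarily small error of Corollary 4.1.
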